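# How fast should the horizon grow? Iterative adaptive control of finite-state multichain Markov systems

Claude

*Autonomous unpublished manuscript*

We study the policy that applies at time $n$ the value-iteration rule of horizon $H(n)$, where $H$ is nondecreasing and the iteration is damped if necessary. The state space is finite, the action sets are compact, and no recurrence condition is imposed. We prove that this policy is asymptotically optimal for the upper average cost in every such model if and only if $H(n)/n$ stays bounded away from zero and infinity. Asymptotic optimality persists with an unknown parameter, provided that the estimate is revised at times $2^k$ and its expected errors at these times are summable. Errors in the transition law are measured in relative terms. The summability condition cannot be weakened.

**Key Words.** Average-cost Markov decision processes, Multichain models, Compact action sets, Nonstationary value-iteration, Rolling horizon, Adaptive policies.

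## 1. Introduction

The nonstationary value-iteration (NVI) policy of Acosta-Abreu and Hernández-Lerma [1] takes at time $n$ the first action of an optimal plan for $n$ further stages. It thus looks as far ahead as the system has already run. Under the scrambling condition of [1] this coincidence plays no role, since the proof there works for any horizon tending to infinity. We ask which horizons work when that condition is removed. For finite state spaces the answer is that linear growth always works, and no other order of growth does.

An example shows what is at stake. In state 1, an action $a\in[0,1/2]$ costs $-\sqrt a$. With probability $a$ it leads to an absorbing state of cost 1, and otherwise the state is unchanged. The optimal average cost is 0. Every value-iteration rule $f_h$ chooses some $a>0$, so every $f_h$, used as a stationary policy, has average cost 1. However, $f_h(1)\le 1/(4h^2)$, so the sequence $f_m,f_{m+1},\ldots$ is nearly optimal for large $m$. We show that the last conclusion holds in general.

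**The decision model.** We use the model $(S,A,c(\theta),p(\theta))$ of [1], with $\theta$ in a metric space $T$. The state, action and history at time $n$ are $X_n$, $A_n$ and $I_n$.

ASSUMPTION 1.1. $S$ has $N<\infty$ elements and each $A(x)$ is compact metric. The functions $c(x,a,\theta)$ and $p(y|x,a,\theta)$ are continuous in $(a,\theta)$, and $|c|\le1$.

The average cost of a policy $D$ is
$$J(D,\theta,x)=\limsup_{n\to\infty}\frac1n E_x^{D,\theta}\sum_{i=0}^{n-1}c(X_i,A_i,\theta).$$
The lower limit is used in [1]; see Remark 4.2.

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^S$. Fix $0<\tau\le1$ and put
$$L_{a,\theta}u(x)=\sum_y p(y|x,a,\theta)[u(y)-u(x)],$$
$$Q_\theta u(x)=u(x)+\min_{a\in A(x)}\{c(x,a,\theta)+\tau L_{a,\theta}u(x)\}.\tag{1}$$
Let $v_0=0$, $v_{h+1}=Q_\theta v_h$ and $\Delta_h=v_{h+1}-v_h$. Let $f_h(x,\theta)$ be any measurable minimizer in (1) for $u=v_h$. The operator $Q_\theta$ is monotone and nonexpansive, so $\|\Delta_h\|\le1$ and $\|v_h\|\le h$.

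ASSUMPTION 1.2. For some $\alpha>0$, we have $1-\tau+\tau p(x|x,a,\theta)\ge\alpha$ for all $x,a,\theta$.

For $\tau=1$ the $f_h$ are the rules of [1]. For $\tau<1$ we have Schweitzer's data transformation [15], and Assumption 1.2 holds in every model. The rules are always applied to the original system. Assumptions 1.1 and 1.2 are in force throughout.

**Statement of the problem.** In a multichain model the first, myopic decisions may cause irreversible losses. We therefore judge a policy by its tails, as Schäl [14] does for discounted costs.

DEFINITION 1.3. A *schedule* is a nondecreasing map $H$ of the positive integers into themselves. For a known parameter $\theta$, let $D^m$ be the Markov policy $(f_{H(m)},f_{H(m+1)},\ldots)$. The schedule is *asymptotically optimal* if
$$\lim_{m\to\infty}J(D^m,\theta,x)=\inf_DJ(D,\theta,x)\quad\text{for all }x\in S.$$

We ask: (A) which schedules are asymptotically optimal in every model, and (B) how accurate must the estimates be when $\theta$ is unknown?

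Problem (A) is solved in Theorem 4.1. Problem (B) is solved, for estimates revised at times $2^k$, in Theorems 3.3 and 4.3. Section 2 contains the tools, and earlier work is discussed in section 5.

## 2. Preliminaries

The true parameter $\theta$ is fixed and usually omitted. A prime marks objects computed with another parameter $\theta'$. The letter $C$ denotes constants depending only on $N,\alpha,\tau$ and, from Theorem 3.3 on, the number $K$ introduced there.

The first lemma is a one-sided version of the theorem of Stepanov and Teplitskaya [18] that bounded self-contracted curves have finite length. Our gauge has an unbounded unit ball, so we give a direct proof. The passage from subsequences to the whole sequence is taken from [18].

LEMMA 2.1. *Let $u_0,\ldots,u_M\in\mathbb R^S$ have norm at most 1, and put $\delta(s,t)=\max_x(u_t(x)-u_s(x))^+$. If $\delta(t,r)\le\delta(s,r)$ whenever $s\le t\le r$, then $\sum_t\|u_t-u_{t-1}\|\le C$.*

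Proof. Adjoin a coordinate that is identically zero. Then $\delta(s,t)$ is the maximum of $u_t-u_s$ over $N+1$ coordinates.

Say that $W\subset\{0,\ldots,M\}$ has *rank* $j$ if there are a set $\Lambda$ of $j$ coordinates and a nondecreasing function $\sigma$ on $W$, of total increase at most $2(2^j-1)$, such that
$$u_t(x)-u_s(x)\le\sigma(t)-\sigma(s)\quad\text{for }x\in\Lambda\text{ and }s\le t\text{ in }W.$$
The whole index set has rank 0.

Suppose that $W$ has rank $j\le N$. For $s\in W$, with $r$ ranging over $W$, define
$$U_s(x)=\max_{r\ge s}[u_r(x)-\sigma(r)],$$
$$\chi(s)=\max_x[U_s(x)-u_s(x)]=\max_{r\ge s}[\delta(s,r)-\sigma(r)].$$
Both $U_s$ and $\chi(s)$ are nonincreasing in $s$, the latter by the hypothesis. Also $-\sigma\le\chi\le2-\sigma$.

We have $U_s(x)-u_s(x)\ge-\sigma(s)$ for every $x$, with equality for $x\in\Lambda$. Hence the maximum defining $\chi(s)$ is attained at some $x(s)\notin\Lambda$. If $s\le t$ and $x(s)=x(t)=x$, then
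$$u_t(x)-u_s(x)=U_t(x)-U_s(x)+\chi(s)-\chi(t)\le\chi(s)-\chi(t).$$
So $\{s\in W:x(s)=x\}$ has rank $j+1$, with coordinates $\Lambda\cup\{x\}$ and function $\sigma-\chi$.

By induction, the index set splits into at most $(N+1)!$ sets of rank $N+1$. If $t$ has a predecessor $s$ in its own set, then
$$\delta(t-1,t)\le\delta(s,t)\le\sigma(t)-\sigma(s).$$
Otherwise we use $\delta(t-1,t)\le2$. Thus $\sum_t\delta(t-1,t)\le(N+1)!\,2^{N+2}$. Finally, the total decrease of a coordinate exceeds its total increase by at most 2. ■

For integers $t\ge0$, let $w_t$ be the unique solution of the contraction equation $(1+t)w_t=Q(tw_t)$, that is,
$$w_t(x)=\min_a\{c(x,a)+\tau tL_aw_t(x)\}.\tag{2}$$
This is a normalized discounted cost, and $\|w_t\|\le1$. For $n\ge1$ put
$$\rho(n)=\frac1n+\sum_{j\ge1}\min\Big(\frac jn,\frac nj\Big)\|w_j-w_{j-1}\|.$$
It follows from the definition that, whenever $1/R\le n'/n\le R$,
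$$\rho(n')\le R\rho(n),\qquad \|w_{n'}-w_n\|\le R\rho(n).\tag{3}$$

LEMMA 2.2. (a) *We have $\sum_{k\ge0}\rho(2^k)\le C$, and $g=\lim_t w_t$ exists.*

(b) *We have $\|v_h-hw_h\|\le h\rho(h)$ for $h\ge1$.*

(c) *We have $L_ag(x)\ge0$ for all $x,a$. Under every policy, the lower limit of the expected average cost from $x$ is at least $g(x)$.*

Proof. (a) Define $\delta$ as in Lemma 2.1, with $u_t=w_t$. For $s<t<r$, write $t=\lambda s+(1-\lambda)r$ and put $\mu=\lambda s/t\le\lambda$. Let $x$ maximize
$$z=\mu w_s+(1-\mu)w_r-w_t,$$
and let $a$ attain the minimum in (2) at $x$. Using the same action in the equations for $w_s$ and $w_r$ gives
$$\lambda w_s(x)+(1-\lambda)w_r(x)-w_t(x)\le\tau tL_az(x)\le0.$$
The left side equals $z(x)-(\lambda-\mu)(w_r-w_s)(x)$. Hence $z\le(\lambda-\mu)\delta(s,r)$ everywhere, and
$$w_r-w_t=z+\mu(w_r-w_s)\le\lambda\delta(s,r).$$
Lemma 2.1 now gives $\sum_j\|w_j-w_{j-1}\|\le C$. Since $\sum_k\min(j2^{-k},2^k/j)\le4$, part (a) follows.

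(b) This is an argument of Neyman [12]. By nonexpansiveness, $\|v_{h+1}-(h+1)w_h\|\le\|v_h-hw_h\|$. Induction gives $\|v_h-hw_h\|\le\sum_{j\le h}j\|w_j-w_{j-1}\|$.

(c) Divide (2) by $t$ and let $t\to\infty$ to get $L_ag\ge0$. Thus $g(X_i)$ is a submartingale under every policy. Summing (2) along the trajectory gives
$$E\sum_{i<n}c(X_i,A_i)\ge\sum_{i<n}Ew_t(X_i)-2t\ge n\big(g(x)-\|w_t-g\|\big)-2t.$$
Divide by $n$, and let first $n$ and then $t$ tend to infinity. ■

We measure errors in the transition law in relative terms, following Solan [17], who proves Lipschitz estimates for discounted values in such a distance. Let $d(\theta',\theta)$ be the least $\varepsilon\in[0,1]$ such that, for all $x$, $a$ and $y\ne x$,
$$|c'(x,a)-c(x,a)|\le\varepsilon,$$
$$|p'(y|x,a)-p(y|x,a)|\le\varepsilon\min\{p'(y|x,a),p(y|x,a)\}.$$
Put $d=1$ if there is no such $\varepsilon$.

When $\varepsilon=d(\theta',\theta)\le1/(4N)$, define
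$$\Psi u(y)=u(y)+4\varepsilon\sum_{z\in S}\min\{u(y),u(z)\}.$$
The map $u\mapsto\Psi u-u$ vanishes at 0 and is $4N\varepsilon$-Lipschitz. Moreover, $\Psi\tilde u-\Psi u\le2\max_x(\tilde u(x)-u(x))^+$.

LEMMA 2.3. *Let $\varepsilon=d(\theta',\theta)$. If $\varepsilon\le1/(4N)$, then for all $u,x,a$,*
$$L_a\Psi u(x)\le L'_au(x)+4N\varepsilon\,(L'_au(x))^+,\tag{4}$$
*and for $a=f_h(x,\theta')$,*
$$c(x,a)+\tau L_a\Psi v'_h(x)\le\Delta'_h(x)+9N\varepsilon.\tag{5}$$
*Whatever the value of $\varepsilon$, we have $\|v'_h-v_h\|\le17N\varepsilon h$.*

Proof. We have $\Psi u=\varphi\circ u$, where $\varphi(r)=r+4\varepsilon\sum_z\min\{r,u(z)\}$. The function $\varphi$ is concave, and its slopes lie in $[1,1+4N\varepsilon]\subset[1,2]$. At $u(x)$ the slope drops by at least $4\varepsilon$. If $\sigma$ is the mean of the two slopes there, then
$$\Psi u(y)-\Psi u(x)\le\sigma[u(y)-u(x)]-2\varepsilon|u(y)-u(x)|.$$
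Sum against $p(y|x,a)$, and replace $p$ by $p'$ in the first term on the right. The second term absorbs the error. So $L_a\Psi u(x)\le\sigma L'_au(x)$, which gives (4).

Inequality (5) follows, because $|\tau L'_av'_h(x)|=|\Delta'_h(x)-c'(x,a)|\le2$.

By (5) and the Lipschitz property, $Q\Psi v'_h\le\Psi v'_{h+1}+13N\varepsilon$. Induction gives
$$v_h\le\Psi v'_h+13N\varepsilon h\le v'_h+17N\varepsilon h.$$
The roles of $\theta$ and $\theta'$ can be exchanged. If $\varepsilon>1/(4N)$, the bound $\|v'_h-v_h\|\le2h$ suffices. ■

The last lemma holds for any one parameter value. For $h\ge1$ let
$$\Gamma_h=\Delta_h-\Delta_{h-1},\qquad\gamma_h=\max_x\Gamma_h(x)^+.$$
Let $P_hu(x)=u(x)+\tau L_{f_h(x)}u(x)$. The matrix $P_h$ is stochastic, with diagonal entries at least $\alpha$. The rule $f_h$ is optimal for $v_h$ and admissible for $v_i$, so
$$v_{i+1}-v_{h+1}\le P_h(v_i-v_h),\qquad i,h\ge0.\tag{6}$$

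LEMMA 2.4. *The sequence $\gamma_h$ is nonincreasing. If $n\ge1$, $\eta>0$ and $\|\Delta_i-\Delta_j\|\le\eta$ for all $i,j\in[n-1,3n]$, then*
$$n\gamma_{2n}^2\le C_0\,\eta\,\gamma_n,\qquad C_0=128N/\alpha.$$

Proof. Put $Y_h=(v_{h+n}-v_h)/n+(v_{h-1}-v_h)$. By (6) with $i=h+1$, $h-1$ and $h+n$,
$$\Gamma_{h+1}\le P_h\Gamma_h,\qquad Y_{h+1}\le P_hY_h.\tag{7}$$
This gives the first assertion.

Write $\gamma=\gamma_{2n}$. We may assume $n\gamma>4\eta$, since otherwise $n\gamma^2\le4\eta\gamma_n$. Let $B=\gamma/(8\eta)$, which is at most $1/8$. For $0\le b\le B$ put
$$F_h(x,b)=\Gamma_h(x)+bY_h(x),\qquad M_h(b)=\max_xF_h(x,b).$$
For $n\le h\le2n$ we have $\|Y_h\|\le\eta$ and $\gamma_h\ge\gamma$, and hence $|M_h(b)-\gamma_h|\le\gamma/8$. By (7), $e_h=M_h-M_{h+1}$ is nonnegative.

Fix $h$ with $n\le h<2n$. Divide $[0,B]$ into at most $N$ intervals $W$, on each of which a single state $x$ attains $M_{h+1}$. On such an interval, (7) gives
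$$M_h(b)-e_h(b)=F_{h+1}(x,b)\le\alpha F_h(x,b)+(1-\alpha)M_h(b).$$
So $F_h(x,b)$ and $F_{h+1}(x,b)$ both lie in $[M_h(b)-e_h(b)/\alpha,\,M_h(b)]$. The affine function $\phi(b)=F_{h+1}(x,b)-F_h(x,b)$ therefore satisfies $\alpha|\phi|\le e_h$ on $W$.

If $\Gamma_h(x)\le\gamma/2$, then $\phi\ge7\gamma/8-5\gamma/8=\gamma/4$ on $W$. Otherwise the slope of $\phi$ is
$$\frac{\Delta_{h+n}(x)-\Delta_h(x)}n-\Gamma_h(x)\le\frac\eta n-\frac\gamma2\le-\frac\gamma4.$$
In both cases $\int_W|\phi|\,db\ge\gamma|W|^2/16$. By the Cauchy–Schwarz inequality, $\int_0^Be_h\,db\ge\alpha\gamma B^2/(16N)$. Summing over $h$,
$$\frac{n\alpha\gamma B^2}{16N}\le\int_0^B(M_n-M_{2n})\,db\le B\gamma_n.$$
Substituting $B=\gamma/(8\eta)$ completes the proof. ■

## 3. The NVI policy with a linear horizon

We first show that the increments of the iteration follow the discounted values, with errors that are summable along the powers of two when the parameter is exact.

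LEMMA 3.1. *For every $\theta'$ and $h\ge1$,*
$$h\gamma'_h+\|\Delta'_h-w_h\|+\|\Delta'_{h-1}-w_h\|+\|v'_h/h-w_h\|\le C\,[\rho(h)+d(\theta',\theta)].$$

Proof. Put $\xi(n)=\rho(n)+d(\theta',\theta)$. The bound on the last term follows from Lemmas 2.2(b) and 2.3. With (3) it gives $\|v'_j-jw_n\|\le Cn\xi(n)$ for $n\le j\le7n$.

For $n\le i\le j$ we have $\Delta'_j\le\Delta'_i+(j-i)\gamma'_n$. So, if $l\ge1$ and $n+l\le h\le7n-l$,
$$\frac{v'_{h+l}-v'_h}{l}-l\gamma'_n\le\Delta'_h\le\frac{v'_h-v'_{h-l}}l+l\gamma'_n.$$
Consequently
$$\|\Delta'_h-w_n\|\le Cn\xi(n)/l+l\gamma'_n.\tag{8}$$

Let $\kappa(n)=n\gamma'_n$ and $\beta=1/(1024C_0)$. For $n\ge1/\beta$ take $l=\lfloor\beta n\rfloor$. Then (8) covers every $h\in[2n-1,6n]$. We may thus apply Lemma 2.4 to $\theta'$, with $2n$ in place of $n$ and $\eta=C\xi(n)+2\beta\kappa(n)$. This gives
$$\kappa(4n)^2\le8C_0\eta\,\kappa(n)\le\kappa(n)^2/64+C\xi(n)\kappa(n).$$
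Hence $\kappa(4n)\le\kappa(n)/8+C\xi(n)$. Since $\xi(n)\le4\xi(4n)$,
$$\frac{\kappa(4n)}{\xi(4n)}\le\frac12\,\frac{\kappa(n)}{\xi(n)}+C.$$

For $n\le4/\beta$ we have $\kappa(n)/\xi(n)\le2n^2\le C$. So $\kappa(n)\le C\xi(n)$ along the powers of 4. By (3) and the monotonicity of $\gamma'_n$, the same holds for all $n$.

For $h\ge2$, inequality (8) with $l=n=\lfloor h/2\rfloor$, together with (3), now gives $\|\Delta'_h-w_h\|\le C\xi(h)$. The bound for $\Delta'_{h-1}$ follows by (3). The remaining small values of $h$ are covered by $\rho(h)\ge1/h$. ■

Write $\ell(n)=\lfloor\log_2n\rfloor$.

DEFINITION 3.2. Let $\hat\theta_n$ be estimators, each a measurable function of $I_n$. A policy is an *NVI policy with schedule $H$ from time $m\ge1$* if
$$A_n=f_{H(n)}\big(X_n,\hat\theta_{2^{\ell(n)}}\big)\quad\text{for all }n\ge m.$$
Before time $m$ it is arbitrary. We put $\varepsilon_k=d(\hat\theta_{2^k},\theta)$.

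For $H(n)=n$ and $\tau=1$ this is the policy of [1, Definition 3.1], with an estimator held fixed between consecutive powers of two.

THEOREM 3.3. *Suppose that Assumptions 1.1 and 1.2 hold, and let $H$ be a schedule with $n/K\le H(n)\le Kn$ for all $n$. Then, under any NVI policy with schedule $H$ from time $m$, and for every $n\ge2m$,*
$$\frac1{n-m}E\Big[\sum_{i=m}^{n-1}c(X_i,A_i,\theta)\,\Big|\,I_m\Big]\le g(X_m)+CR_m,$$
*where*
$$R_m=\sum_{k\ge\ell(m)}\big(\rho(2^k)+E[\varepsilon_k|I_m]\big).$$

Proof. We bound first the irreversible loss, that is, the increase of $g(X_i)$, and then the running cost.

Fix $k\ge\ell(m)$. Put $s=\max(m,2^k)$ and let $s\le t\le2^{k+1}$. Write
$$\theta'=\hat\theta_{2^k},\quad h_i=H(i),\quad\xi_k=\varepsilon_k+\rho(2^k),\quad\zeta_k=\varepsilon_k+\sum_{j\ge k}\rho(2^j).$$
The parameter $\theta'$ is fixed once $I_s$ is given. The horizons $h_s,\ldots,h_t$ lie in $[2^k/K,\,K2^{k+1}]$. By (3), Lemma 3.1 holds on this range with $w_{2^k}$ in place of $w_h$ and $C\xi_k$ on the right. Also by (3),
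$$\|w_{2^{k+1}}-w_{2^k}\|\le2\rho(2^k),\qquad\|w_{2^k}-g\|\le2\sum_{j\ge k}\rho(2^j).\tag{9}$$

We claim that
$$E[w_{2^k}(X_t)|I_s]\le w_{2^k}(X_s)+C\xi_k,\tag{10}$$
$$E\Big[\sum_{i=s}^{t-1}\big(c(X_i,A_i)-g(X_i)\big)\Big|I_s\Big]\le C2^k\zeta_k.\tag{11}$$
Both are trivial when $\varepsilon_k>1/(4N)$. Assume the contrary, and form $\Psi$ with $\varepsilon=\varepsilon_k$.

To prove (10), let $U_i=\Psi\Delta'_{h_i-1}$ and $\gamma=\gamma'_{h_s}$. Inequality (6), applied to $\theta'$ and the indices $h-1,h$, reads $P'_h\Delta'_{h-1}\le\Delta'_h$. Thus $\tau L'_a\Delta'_{h-1}(x)\le\gamma'_h$ for $a=f_h(x,\theta')$. By (4),
$$L_{A_i}U_i(X_i)\le2\gamma/\tau,\qquad s\le i<t.$$
Since $H$ is nondecreasing, we also have $U_{i+1}-U_i\le2(h_{i+1}-h_i)\gamma$. Summing,
$$E[U_t(X_t)|I_s]\le U_s(X_s)+C2^k\gamma.$$
By Lemma 3.1, both $2^k\gamma$ and $\|U_i-w_{2^k}\|$ are at most $C\xi_k$. This proves (10).

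To prove (11), let $Z_i=\Psi v'_{h_i}-h_ig$. From (5), the inequality $L_ag\ge0$, Lemma 3.1 and (9), we obtain
$$c(X_i,A_i)-g(X_i)\le C\zeta_k-\tau L_{A_i}Z_i(X_i).$$
Lemma 3.1, (9) and the Lipschitz property of $\Psi$ also give
$$\|Z_i\|\le C2^k\zeta_k,\qquad\|Z_{i+1}-Z_i\|\le C(h_{i+1}-h_i)\zeta_k.$$
Given $I_s$, the sum $-\sum_{i=s}^{t-1}L_{A_i}Z_i(X_i)$ has the same expectation as
$$Z_s(X_s)-Z_t(X_t)+\sum_{i=s}^{t-1}(Z_{i+1}-Z_i)(X_{i+1}).$$
This expression is at most $C2^k\zeta_k$, which proves (11).

Now apply (10) to successive values of $k$ and use (9). This yields
$$E[g(X_i)|I_m]\le g(X_m)+CR_m\quad\text{for all }i\ge m.$$
Finally, add (11) over $\ell(m)\le k\le\ell(n-1)$. For these $k$ we have $E[\zeta_k|I_m]\le R_m$, and $\sum_k2^k\le2n\le4(n-m)$. The theorem follows. ■

COROLLARY 3.4. *Under the assumptions of Theorem 3.3 the following hold.*

(a) *The function $g$ is the optimal average cost, and $H$ is asymptotically optimal.*

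(b) *Suppose that $E\varepsilon_k\le\bar\varepsilon_k$ under every policy, where $\sum_k\bar\varepsilon_k<\infty$. Then every NVI policy $D$ from time $m$ satisfies*
$$J(D,\theta,x)\le E_x^{D,\theta}g(X_m)+o(1)\quad\text{as }m\to\infty,$$
*uniformly in the actions taken before time $m$.*

(c) *If $g$ is constant, any NVI policy under which $\varepsilon_k\to0$ in probability is average-cost optimal.*

(d) *If $d(\theta_n,\theta)\to0$, then $v_{n+1}(\cdot,\theta_n)-v_n(\cdot,\theta_n)\to g$.*

Proof. Parts (a) and (b) follow from Theorem 3.3 and Lemma 2.2; for (a) take $\hat\theta_n=\theta$. For (c), add (11) over $k$ and use $E\zeta_k\to0$. Part (d) follows from Lemma 3.1, since $\rho(n)\to0$. ■

An expected estimation error of order $(\log n)^{-1-\beta}$, with $\beta>0$, is enough for (b).

## 4. Necessity of the conditions

THEOREM 4.1. *Fix $0<\tau\le1$. A schedule $H$ is asymptotically optimal in every model satisfying Assumptions 1.1 and 1.2 if and only if*
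$$0<\liminf_{n\to\infty}H(n)/n\le\limsup_{n\to\infty}H(n)/n<\infty.\tag{12}$$
*If (12) fails, there is such a model with at most three states in which $J(D^m,\theta,1)\ge g(1)+1/6$ for every $m$ and every choice of minimizers.*

Proof. Sufficiency is Corollary 3.4(a).

For necessity, say that a transition has *rate* $q$ if its probability is $q/\tau$. The remaining probability, always at least $1/2$, stays at the current state. The *score* of an action at horizon $h$ is the expression in braces in (1), with $u=v_h$. We identify actions with their vectors of cost and rates; the action sets below are then compact.

Both models have an absorbing *trap* of cost 1, at which $v_h=h$. Every other state $x$ has an action *rest*, of cost 0 and with no transitions. Hence $g(x)\le0$, $\Delta_h(x)\le0$ and $-h\le v_h(x)\le0$.

Let $\eta_k=8^{-k}$, and let $b_k\ge1/\tau$, $k\ge1$, be a nondecreasing sequence to be chosen. The action *exploit $k$* costs $-\eta_k$ and leads to the trap at rate $q_k=\eta_k/(8b_k)$. Its score is $-\eta_k+q_k(h-v_h(x))$, which is
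$$\text{at least }-\eta_k;\qquad\text{at most }-\tfrac34\eta_k\ \text{ if }h\le b_k;\qquad\text{positive if }h>8b_k.\tag{13}$$

*Case 1: $\liminf H(n)/n=0$.* Take a single state 1 besides the trap, with rest and all the exploit actions. Choose increasing $n_k$ so that, with $b_k=H(n_k)/\tau$, we have $q_kn_k\ge k$.

By (13), at every time $n\le n_k$ the rule $f_{H(n)}$ chooses exploit $j$ for some $j\le k$. The probability of avoiding the trap from time $m$ to time $n_k$ is therefore at most $(1-q_k)^{n_k-m}$, which tends to 0. So $J(D^m,\theta,1)=1$.

*Case 2: $\limsup H(n)/n=\infty$.* Take states 1 and 2 besides the trap, and let $s_k\in\{1,2\}$ have the parity of $k$. Exploit $k$ is available only at $s_k$. At $s_{k-1}$ there is an action *move $k$*, of cost 1. It leads to $s_k$ at rate $r_k$ and to the trap at rate $r_k\eta_k/4$. We include the limit of the moves, whose score is 1 and which is never chosen.

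Start with $b_0=n_0=1$ and define recursively
$$h_k=9b_{k-1}/\eta_k,\qquad r_k=\tau/(8n_k),\qquad b_k=H(9n_k),$$
where $n_k$ is chosen so that
$$n_k>\max(9n_{k-1},h_k),\qquad H(n_k)\ge17/(r_k\eta_k).$$
This is possible because $H(n)/n$ is unbounded. Note that $r_kh_k\le1$, $r_{k+1}b_k<1$ and $H(n_k)\ge h_k$.

We first exclude some actions. By (13), no exploit of index below $k$ is chosen when $h>8b_{k-1}$. For these $h$, the minimum of $v_h$ falls by at most $\eta_k$ per iteration. So for $h\ge h_k$,
$$v_h\ge-9b_{k-1}-\eta_kh\ge-2\eta_kh.$$
The score of move $j<k$ is then at least $1+r_j(\eta_j/4-2\eta_k)h\ge1$. Thus no exploit or move of index below $k$ is chosen for $h\ge h_k$. For $h\le b_k$, the score of move $j>k$ is at least $1-r_jh>0$.

Next we show that move $k$ is the only minimizer at $x=s_{k-1}$ when $H(n_k)\le h\le b_k$. Let $G_h$ be its score. For $h_k\le h\le b_k$, every other score at $x$ is at least $-\eta_k/8$, and $\Delta_h(s_k)\le-\frac34\eta_k$ by (13). Hence
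$$\begin{aligned}G_{h+1}-G_h&=r_k\big[\Delta_h(s_k)+\eta_k/4-(1+\eta_k/4)\Delta_h(x)\big]\\&\le r_k\big[-\eta_k/2+\tfrac54|\Delta_h(x)|\big].\end{aligned}$$
There are two possibilities.

- If $G_h\ge-\eta_k/5$, then $|\Delta_h(x)|\le\eta_k/5$, so $G_{h+1}\le G_h-r_k\eta_k/4$.
- If $G_h<-\eta_k/5$, then $\Delta_h(x)=G_h$, so $G_{h+1}\le(1-\frac54r_k)G_h-r_k\eta_k/2<-\eta_k/5$.

Since $G_{h_k}\le3$, we get $G_h<-\eta_k/5$ for $h_k+16/(r_k\eta_k)\le h\le b_k$. This range contains $[H(n_k),b_k]$, as required.

Now let $n_k\ge m$. Move $k$ is used at $s_{k-1}$ throughout the time interval $[n_k,9n_k]$. So the process stays at $s_{k-1}$ for this whole interval with probability at most $e^{-1}$. From time $n_k$ on, a passage from $s_k$ to $s_{k-1}$ requires a move of index at least $k+1$. Such a passage occurs by time $2n_{k+1}$ with probability at most $1/4$.

Therefore, with probability at least $3/4-e^{-1}>3/8$, the process is at $s_k$ or in the trap throughout $[n_{k+1},2n_{k+1})$. It then pays 1 at each of these stages, because move $k+1$ is used at $s_k$. All costs after time $n_k$ are at least $-\eta_k$, so negative costs do not affect the long-run average. Hence $J(D^m,\theta,1)\ge3/16>1/6$. ■

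REMARK 4.2. Section 3 and Case 1 remain valid if the average cost is defined by the lower limit. Case 2 uses the upper limit. Schedules with $H(n)\ge n^{1+\beta}$, $\beta>0$, fail for both criteria, as the following model shows.

Fix $0<\nu<\beta$. State 1 costs 1. Its action $a\in[0,\tau/4]$ leads at rate $a$ to an absorbing state of cost 0, and at rate $a^{1+\nu}$ to the trap. Constant actions show that $g(1)=0$ and $v_h(1)\le1/a+a^\nu h$, so $v_h(1)=O(h^{1/(1+\nu)})$. Comparison with $a=0$ shows that a minimizer satisfies $a^\nu(h-v_h(1))\le v_h(1)$. Hence $f_h(1)=O(h^{-1/(1+\nu)})$ and $\sum_nf_{H(n)}(1)<\infty$. The probability that $D^m$ ever leaves state 1 thus tends to 0, and its average cost tends to 1.

THEOREM 4.3. *Let $H$ be a schedule with $H(n)\le Kn$, and let $\bar\varepsilon_k\in(0,1/2]$ tend to 0, with $\sum_k\bar\varepsilon_k=\infty$. There are a two-state model satisfying Assumptions 1.1 and 1.2, with $g(1)=0$, and estimates with $\varepsilon_k\le\bar\varepsilon_k$, such that every NVI policy started in state 1 at any time $m$ has average cost 1.*

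Proof. Let $T$ consist of the true value 0 and the points $\theta_k=1/(k+1)$, and take $\hat\theta_{2^k}=\theta_k$. In state 1, the action $a\in[0,\tau/2]$ is the rate of entering the trap. Put
$$c(1,a,0)=0,\qquad c(1,a,\theta_k)=-\min\{\bar\varepsilon_k,\Lambda_ka\},\qquad\Lambda_k=K2^{k+3}/\tau.$$
For $2^k\le n<2^{k+1}$ and $h=H(n)$, we have $h-v_h(1,\theta_k)\le2h<\Lambda_k$. So the score is strictly decreasing in $a$ on $[0,\bar\varepsilon_k/\Lambda_k]$. At each of these $2^k$ stages, the trap is thus entered with probability at least $\bar\varepsilon_k/(K2^{k+3})$. These probabilities have an infinite sum, so the trap is entered almost surely. ■

REMARKS 4.4. Three other restrictions cannot simply be dropped. We take $H(n)=n$, with $\tau=1$ in (a) and (b).

(a) *Revision at every stage.* Let there be two states. Staying costs $\theta$ in state 1 and $-\theta$ in state 2. Switching costs 1 and succeeds with probability $1/2$. For $\theta>0$, the difference $z_h=v_h(1)-v_h(2)$ obeys
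$$z_{h+1}=\min\{z_h+2\theta,\ z_h/2+1+\theta\}.$$
So $z_h>2-2\theta$ for $h\ge1/\theta$, and $f_h$ then switches in state 1. Let the true value be 0, and let $\hat\theta_n$ be $1/n$ or $-1/n$ according as $X_n$ is 1 or 2. The policy $f_n(X_n,\hat\theta_n)$ always switches. Its average cost is 1 instead of 0.

(b) *Absolute errors.* In state 1 one may rest, or pay 1 for a chance $\theta$ of reaching an absorbing state of cost $-1$. For $\theta>0$ the rule $f_h$ pays whenever $h>1/\theta$. If the true value is 0 and $\hat\theta_n=n^{-1/2}$ for large $n$, the NVI policy pays forever.

(c) *Denumerable state spaces.* In state $j\ge1$ one may advance to $j+1$ at no cost, or enter at cost $-1$ a corridor of $j^2$ states of cost $-1$ that ends in the trap. For $h\le j^2$ the rule $f_h$ enters the corridor. So every $D^m$ started in state 1 ends in the trap, although advancing forever costs 0.

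## 5. Related results and conclusions

The optimality theorem of [1], and its extension to Borel spaces by Hernández-Lerma [5], rest on ergodicity conditions. The same is true of the average-cost rolling-horizon bounds of Hernández-Lerma and Lasserre [6]. Theorem 3.3 needs no ergodicity condition and no solution of the optimality equation. It does not contain the theorem of [1], which allows denumerable states, absolute errors and revision at every stage. Remarks 4.4 show that each of these can cause failure once scrambling is removed. Revising at doubling times is a familiar device in reinforcement learning; see, e.g., [7].

With finitely many actions, much is known about multichain models. Under aperiodicity, the results of Schweitzer and Federgruen [16] make $f_h$ an optimal stationary policy for all large $h$; see also the review [2]. Federgruen and Schweitzer [4] treat converging parameters. Lee and Ryu [8] and Zurek and Chen [19] give non-asymptotic rates. For compact action sets, the example in section 1 shows that no single $f_h$ need be even nearly optimal.

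For compact action sets, nearly optimal policies are known to exist (Dynkin and Yushkevich [3], Renault [13]), and Leizarowitz [9] gives an algorithm that computes stationary ones. Corollary 3.4(a) shows that damped value iteration already supplies nearly optimal policies: discard the first $m$ rules and use the rest in the order in which they are produced.

The closest idea is that of Mertens and Neyman [11]. They use bounded variation of the discounted value to build nearly optimal strategies whose discount factor is adjusted to the observed payoffs. Here the horizon depends only on the clock, the rules come from undiscounted iteration, and the model is estimated. The averaging over $b$ in Lemma 2.4 adapts the mean-width method of Manselli and Pucci [10].

To conclude, a horizon that grows too slowly repeats small risks until one of them is realized. A horizon that grows too fast pays for improvements that it has no time to use. Linear growth, as in [1], is the only order that avoids both failures for the upper average cost in all the models considered here.
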